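# A short proof of the identifiability of the unrooted species tree under the coalescent model, using sites with a single substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Different sites in a genome can have different genealogies, which complicates the inference of a species tree from sequence data. Chifman and Kubatko showed that, under the coalescent with the GTR+I+Γ substitution model, the unrooted species tree can generically be read from the ranks of certain matrices of site pattern probabilities. Their proof, and a shorter one by Allman, Long and Rhodes, establish the rank at a special Jukes–Cantor distribution and then appeal to analyticity of the model in all of its parameters. *We give a proof in which only the overall substitution rate varies. As this rate tends to zero, the matrix of an invalid split reduces to nonsingular 2 × 2 blocks. It therefore has full rank for every species tree, population size and substitution model, apart from isolated values of the overall rate.*

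## 1. Introduction

Genomic data are now the usual basis for estimating a *species tree*, the history of speciation of a group of organisms. Each site, however, evolves along its own *gene tree*, and incomplete lineage sorting can make the two trees disagree. When this process is modeled by the coalescent, the distribution of the states at a site is an average over a continuum of gene trees. Consistent inference requires that this average determine the species tree.

Chifman and Kubatko (2015) [1] proved that it generically determines the unrooted topology. For four species and $\kappa$ states, each of the three ways of pairing the species arranges the site pattern probabilities in a $\kappa^2\times\kappa^2$ matrix. Their Theorem 5.1 states that the rank is at most $\binom{\kappa+1}{2}$ for the correct pairing and generically larger for the other two. This is the basis of the SVDquartets method [2]. The upper bound comes from a symmetry. The lower bound is the difficult part, and it was obtained from explicit Jukes–Cantor formulas and computer algebra.

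The simplest earlier proof that we know is due to Allman, Long and Rhodes (2023) [3, Theorems 3.3 and 3.4], who also showed that the generic rank is $\kappa^2$. For the GTR+I+Γ model their lower bound has four ingredients:

1. a Kronecker product factorization of the matrix for a single tree, from [4];
2. convergence to a Jukes–Cantor model on a single tree as the coalescent, the rate variation and the invariable sites are switched off;
3. joint analyticity of the model in all of its parameters;
4. the theorem on zero sets of analytic functions of several variables.

The third ingredient is asserted without proof in both [1] and [3]. Long and Kubatko [5, Section 3.1 of the arXiv version] pointed out that it needs an argument, because the probabilities are improper integrals. They supplied one for several submodels, and for GTR near generic points when $\kappa\le5$.

Here we prove the lower bound without these four ingredients. We fix arbitrary parameters and multiply the rate matrix by a number $s$. For small $s$ the determinant is controlled by sites with at most one substitution, and it is nonzero because gene trees carry, on average, more length on the correct split than on an incorrect one. As a function of $s$ the determinant is a polynomial in Laplace transforms, so its zeros are isolated. The conclusion is also stronger than before, since no choice of speciation times, population size or relative rates has to be excluded.

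Several of the ideas are borrowed. The symmetry argument is that of [1], in the form given in [3]. The submatrix that we expand to first order is the one shown in [1] to be diagonally dominant at particular Jukes–Cantor parameters. Low mutation rates were used under the coalescent by Roch and Steel [6] for a different purpose. Comparisons of expected internal branch lengths are familiar from the study of parsimony [7, 8].

Sections 2–4 describe the model and fix terminology. Section 5 proves the rank theorem and deduces identifiability for any number of species. Section 6, on which Section 5 does not depend, verifies the analyticity presupposed by the terminology of [1].

## 2. Background

### 2.1. The Coalescent Process

Let $S$ be a rooted binary species tree with $n$ leaves. Time runs backward from the leaves, which are at time $0$, and every branch has positive length. Let $\boldsymbol\tau$ be the vector of speciation times, and let $\tau_{xy}$ be the time of the most recent common ancestor of species $x$ and $y$. Each branch of $S$ is a *population*, as is an infinite branch above the root.

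One lineage from each species is followed into the past, and each pair of lineages in the same population merges at rate $2/\theta$, where $\theta>0$. This produces a random gene tree $G$. We write $T_{xy}$ for the time at which the lineages of $x$ and $y$ merge, so that the path from $x$ to $y$ in $G$ has length $2T_{xy}$.

The lineages of a subset of the species obey the same rule on the induced species tree, since mergers with other lineages change neither their populations nor their pairwise rates. We use two consequences of the rule.

**(C1)** If $(c,d)$ is a cherry of $S$, then exchanging the labels $c$ and $d$ preserves the distribution of $G$. Indeed, these two lineages enter the same population at the same time, before either can merge, and are treated alike from then on.

**(C2)** For each pair of species, $T_{xy}-\tau_{xy}$ is exponential with mean $\theta/2$. In particular, the total length $|G|\le n\max T_{xy}$ of the gene tree has finite mean.

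### 2.2. The Mutation Process

Let $\kappa\ge2$, and let $\pi$ be a probability vector on $\{1,\dots,\kappa\}$ with positive entries. The general time-reversible (GTR) rate matrix $Q$ has zero row sums and off-diagonal entries $q_{ij}=\mu_{ij}\pi_j$, where $\mu_{ij}=\mu_{ji}>0$. Thus $\pi_iq_{ij}=\pi_jq_{ji}$, and $\operatorname{diag}(\pi)^{1/2}Q\operatorname{diag}(\pi)^{-1/2}$ is symmetric. If this matrix has orthonormal eigenvectors $u_r$ and eigenvalues $-\lambda_r$, then $P(t)=e^{tQ}$ has entries

$$
P_{ij}(t)=\sqrt{\pi_j/\pi_i}\,\sum_{r=1}^{\kappa}u_{ri}u_{rj}\,e^{-\lambda_rt}. \tag{1}
$$

Every $\lambda_r$ is nonnegative, because $P(t)$ is bounded for $t\ge0$.

A site evolves with rate matrix $\rho Q$, where the random factor $\rho$ is independent of $G$. In the GTR+I+Γ model, $\rho=0$ with probability $\delta<1$, and the site is then invariable. Otherwise $\rho$ is uniform on the means $\rho_1,\dots,\rho_m$ of the $m$ equiprobable categories of a gamma distribution with shape $\alpha$ and rate $\beta$. In Section 5 we need only that $\bar\rho=\mathbb E\rho$ is finite and positive.

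## 3. Site Pattern Probabilities Under the Coalescent

Given $G$ and $\rho$, the state at the root of $G$ is drawn from $\pi$ and evolves along the edges. The states at the leaves form the *site pattern* $X=(X_x)$. By reversibility, we may suppress the root and direct all edges away from a chosen leaf $a$. Writing $v_e$ for the length of an edge $e$ from $e^-$ to $e^+$, we have

$$
\Pr(X=z)=\mathbb E\Big[\pi_{z_a}\sum_{\omega}\prod_e P_{\omega(e^-)\,\omega(e^+)}(\rho v_e)\Big]. \tag{2}
$$

The sum is over assignments $\omega$ of states to the vertices that agree with $z$ at the leaves, and the expectation is over $G$ and $\rho$. We denote by $U_S$ the space of parameters $(\boldsymbol\tau,\theta,\pi,\boldsymbol\mu,\delta,\alpha,\beta)$.

### 3.1. The internal edge of a four-leaf gene tree

Let $S$ be $((a,b),(c,d))$ or $(a,(b,(c,d)))$. For a bipartition $A|B$ of the four species, let $L_{A|B}$ be the length of the edge of the unrooted gene tree that separates $A$ from $B$, or $0$ if there is no such edge. Put

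$$
\ell=\mathbb E\,L_{ab|cd},\qquad \ell'=\mathbb E\,L_{ad|bc}.
$$

Add the lengths of the paths $ad$ and $bc$, and subtract those of the paths $ab$ and $cd$. The pendant edges cancel. The internal edge is counted $2$, $-2$ or $0$ times according as it induces $ab|cd$, $ad|bc$ or $ac|bd$. Hence every gene tree satisfies

$$
L_{ab|cd}-L_{ad|bc}=T_{ad}+T_{bc}-T_{ab}-T_{cd}.
$$

Both species trees have $\tau_{ad}\ge\tau_{ab}$ and $\tau_{bc}>\tau_{cd}$. Taking expectations and using (C2), we obtain

$$
\ell-\ell'=(\tau_{ad}-\tau_{ab})+(\tau_{bc}-\tau_{cd})>0. \tag{3}
$$

## 4. Splits, Flattenings and Generic Identifiability

For the two species trees above, the split $ab|cd$ is *valid*, and the splits $ac|bd$ and $ad|bc$ are *invalid*. The *flattening* $\operatorname{Flat}_{ac|bd}$ is the $\kappa^2\times\kappa^2$ matrix whose entry in row $(i,j)$ and column $(k,l)$ is

$$
\Pr(X_a=i,\ X_c=j,\ X_b=k,\ X_d=l).
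$$

The other two flattenings are defined in the same way.

A statement holds for *generic* parameters if it holds outside a subset of $U_S$ of Lebesgue measure zero. Our exceptional sets are moreover zero sets of polynomials in the site pattern probabilities. They are thus proper analytic subvarieties in the sense of [1] (see Section 6). The unrooted species tree is *generically identifiable* if a distribution arising from generic parameters on $S$ arises from no parameters on a tree with a different unrooted topology.

## 5. Main Results

We use two standard facts about functions of one variable. The Laplace transform of a finite measure on $[0,\infty)$ is analytic on $(0,\infty)$. An analytic function on an interval either vanishes identically or has only isolated zeros.

**Theorem 5.1.** *Let $S$ be $((a,b),(c,d))$ or $(a,(b,(c,d)))$, and consider the $\kappa$-state GTR+I+Γ model under the coalescent, with $\kappa\ge2$.*

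1. *For all parameters, $\operatorname{rank}\operatorname{Flat}_{ab|cd}\le\binom{\kappa+1}{2}$.*
2. *For generic parameters,*
$$
\operatorname{rank}\operatorname{Flat}_{ac|bd}=\operatorname{rank}\operatorname{Flat}_{ad|bc}=\kappa^2>\binom{\kappa+1}{2}.
$$
*More precisely, if arbitrary parameters are fixed and $Q$ is replaced by $sQ$, then this holds for all $s>0$ apart from isolated values.*

*Proof.* By (C1), exchanging $X_c$ and $X_d$ preserves the distribution of $X$. Columns $(k,l)$ and $(l,k)$ of $\operatorname{Flat}_{ab|cd}$ are therefore equal. At most $\binom{\kappa+1}{2}$ columns are distinct, which proves part 1.

The same symmetry shows that the two invalid flattenings are equal. Fix the parameters, replace $Q$ by $sQ$, and call this common matrix $F(s)$.

*Patterns at a low rate.* Let $s\to0$ in (2), where the argument of $P$ is now $s\rho v_e$. The constant pattern with state $i$ has probability tending to $\pi_i$.

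Suppose that $z$ is not constant, so that every assignment $\omega$ changes state along at least one edge. An edge with a change from $i$ to $j$ contributes a factor $s\rho v_eq_{ij}+o(s)$, and this factor is at most $s\rho|G|\max_k|q_{kk}|$. An edge without a change contributes a factor that tends to $1$. All factors are at most $1$, and $\rho|G|$ has finite mean, so we may divide by $s$ and apply dominated convergence. Only assignments with exactly one change survive:

$$
\lim_{s\to0}\frac{\Pr(X=z)}{s}=
\begin{cases}
\bar\rho\,\pi_iq_{ij}\,\mathbb E\,L_{A|B}&\text{if $z$ is $i$ on $A$ and $j\neq i$ on $B$,}\\
0&\text{if $z$ contains three or more states.}
\end{cases} \tag{4}
$$

*The flattening at a low rate.* Consider row $(i,j)$ and column $(k,l)$ of $F(s)$, with $i\ne j$ and $k\ne l$. The corresponding pattern has only two states exactly when $(k,l)$ is $(i,j)$ or $(j,i)$. Its bipartition is $ab|cd$ in the first case and $ad|bc$ in the second. List the pairs $(i,i)$ first among the rows and columns, and divide every other row by $s$. By (4), the resulting matrix converges to

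$$
\begin{pmatrix}\operatorname{diag}(\pi)&0\\ *&M\end{pmatrix},
\qquad
M=\bigoplus_{i<j}\ \bar\rho\,\pi_iq_{ij}\begin{pmatrix}\ell&\ell'\\ \ell'&\ell\end{pmatrix}. \tag{5}
$$

By (3) we have $\ell>\ell'\ge0$, so this limit is nonsingular. Hence $\det F(s)\ne0$ for all small $s>0$.

*Other rates.* Substitute (1) into (2), treating the three unrooted gene tree topologies separately. Each entry of $F(s)$ becomes a finite linear combination of Laplace transforms $\mathbb E[\mathbf 1_H\,e^{-sY}]$, where $H$ is the event that $G$ has a given topology and $Y=\rho\sum_e\lambda_{r(e)}v_e\ge0$. Thus $\det F(s)$ is analytic on $(0,\infty)$. It is not identically zero, so its zeros are isolated.

Finally, the set $\{\det F=0\}\subseteq U_S$ is Borel, since the entries of $F$ are integrals of Borel functions. With the other parameters fixed, it meets each ray $\{s\boldsymbol\mu:s>0\}$ in a countable set. By Fubini's theorem, with polar coordinates for $\boldsymbol\mu$, it has measure zero. ∎

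**Remark 5.2.** Only the scale of $Q$ was varied. The theorem therefore holds within every submodel in which this scale is free, including JC69, K2P, F81, HKY85 and TN93, and for any fixed values of $\delta$, $\alpha$ and $\beta$. It also holds for continuous gamma rates. If $Q$ is normalized, one multiplies $\boldsymbol\tau$ and $\theta$ by $s$ instead, which has the same effect on (2).

We now pass to larger trees. We use the classical fact that an unrooted binary leaf-labeled tree is determined by the splits it induces on all sets of four leaves [9, Chapter 6].

**Corollary 5.3.** *For every $n\ge4$, the unrooted topology of the $n$-leaf species tree is generically identifiable.*

*Proof.* The marginal distribution on any four species is that of the model on the induced species tree, by Section 2.1. There are finitely many such sets of four. By Theorem 5.1, all of their invalid flattenings have rank $\kappa^2$ except at countably many points of each ray $\{s\boldsymbol\mu\}$. As before, this condition holds generically.

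Suppose that such a distribution also arises from a tree $S'$. Every four-species split that is valid for $S'$ has a flattening of rank at most $\binom{\kappa+1}{2}<\kappa^2$, so it is valid for $S$. The two unrooted topologies therefore agree. ∎

**Remark 5.4.** If identifiability is wanted without the rank criterion, pairs of species suffice and no parameters are exceptional. By (1),

$$
\sum_i\pi_iP_{ii}(t)=\sum_rc_re^{-\lambda_rt},\qquad c_r=\sum_i\pi_iu_{ri}^2>0.
$$

Let $W$ be exponential with mean $\theta/2$ and independent of $\rho$. Then (C2) gives

$$
\Pr(X_x=X_y)=\varphi(\tau_{xy}),\qquad \varphi(t)=\sum_rc_r\,\mathbb E\,e^{-2\lambda_r\rho(t+W)}.
$$

The function $\varphi$ is the same for every pair. It is strictly decreasing, since some $\lambda_r$ is positive and $\Pr(\rho>0)>0$. The distribution of $X$ thus determines the order of the times $\tau_{xy}$. It hence determines all clades $\{x\}\cup\{x'\neq x:\tau_{xx'}\le\tau_{xy}\}$, and so the rooted topology. This is a variant of the distance argument of Dasarathy, Nowak and Roch [10]. The conclusion was proved for a larger class of models by Allman, Long and Rhodes [11], using determinants where we use traces.

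## 6. Analyticity of the Parameterization

In [1] the model is taken to be analytic, and exceptional sets are described as analytic subvarieties. Section 5 did not use this property. We verify it here to confirm that the same description applies to our exceptional sets.

**Proposition 6.1.** *The site pattern probabilities are real analytic on $U_S$.*

*Proof.* Let $K_\alpha$ be the gamma distribution function with shape $\alpha$ and rate $1$. The function $K_\alpha(y)$ is analytic for $\alpha,y>0$ and has positive derivative in $y$. By the implicit function theorem, the quantiles $y_r=K_\alpha^{-1}(r/m)$, $0<r<m$, are analytic in $\alpha$. With $y_0=0$ and $y_m=\infty$, the rates

$$
\rho_r=\frac{m\alpha}{\beta}\big(K_{\alpha+1}(y_r)-K_{\alpha+1}(y_{r-1})\big)
$$

are therefore analytic. The probabilities are affine in $\delta$, and each $\rho_r$ can be absorbed into $Q$, so we may assume that $\rho=1$.

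Sort the gene trees into finitely many classes according to which pairs merge in each population, and in what order. In a population that starts at time $t$ and has finite duration $h$, write the merger times as $t+h\xi_r$, with $0<\xi_1<\xi_2<\dots<1$. Above the root, write the time spent with $k$ lineages as $\theta w_k/(k(k-1))$, and put $|w|=\sum_kw_k$. Each class contributes an integral

$$
\int g\,p\,e^{-|w|}\,d\xi\,dw
$$

over a domain that does not depend on the parameters. Here $g$ is a constant times a product of factors $h/\theta$ and $e^{-\gamma h/\theta}$, with each $\gamma$ a bounded function of $\xi$. The factor $p$ is the bracketed expression in (2). Each edge length has the form $t_e+\theta\gamma_e$, where $t_e$ is linear in $\boldsymbol\tau$ with coefficients bounded in $\xi$, and $\gamma_e$ depends only on $w$ and satisfies $0\le\gamma_e\le|w|$. The integrand is thus holomorphic in the parameters near any given point of $U_S$.

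Let $R$ be the value of $\theta Q$ at that point. In the maximum row sum norm, $\|e^{tR}\|=1$ for $t\ge0$. The Lie product formula then gives $\|e^{t(R+\Delta)}\|\le e^{t\|\Delta\|}$ for every complex matrix $\Delta$. Let $N$ be the number of edges, and choose a small complex neighborhood on which $\|\theta Q-R\|\le1/(2N)$. On this neighborhood the integrand is bounded by a constant times $e^{-|w|/2}$. This bound is integrable, so the integral is holomorphic. ∎

## 7. Conclusions

The rank criterion of Chifman and Kubatko follows from two elementary properties of the coalescent. Exchangeability of a cherry gives the upper bound for the valid split. The equal mean delay in coalescence for all pairs of species gives $\ell>\ell'$, and this inequality makes the invalid flattenings nonsingular at low substitution rates. Neither the gene tree density nor any explicit site pattern formula is needed for these bounds.

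The proof shows that exceptional values of the overall rate are isolated and bounded away from zero. It does not decide whether any exist, and we leave open whether an invalid flattening can ever have rank as small as $\binom{\kappa+1}{2}$.

## References

[1] J. Chifman, L. Kubatko, Identifiability of the unrooted species tree topology under the coalescent model with time-reversible substitution processes, site-specific rate variation, and invariable sites, J. Theor. Biol. 374 (2015) 35–47. arXiv:1406.4811.

[2] J. Chifman, L. Kubatko, Quartet inference from SNP data under the coalescent model, Bioinformatics 30 (2014) 3317–3324.

[3] E. S. Allman, C. Long, J. A. Rhodes, Phylogenomic models from tree symmetries, arXiv:2303.07383 (2023).

[4] E. S. Allman, J. A. Rhodes, The identifiability of tree topology for phylogenetic models, including covarion and mixture models, J. Comput. Biol. 13 (2006) 1101–1113.

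[5] C. Long, L. Kubatko, Identifiability and reconstructibility of species phylogenies under a modified coalescent, arXiv:1701.06871 (2017).

[6] S. Roch, M. Steel, Likelihood-based tree reconstruction on a concatenation of alignments can be positively misleading, arXiv:1409.2051 (2014).

[7] F. K. Mendes, M. W. Hahn, Why concatenation fails near the anomaly zone, Syst. Biol. 67 (2018) 158–169.

[8] D. Rickert, W.-T. Fan, M. W. Hahn, Inconsistency of parsimony under the multispecies coalescent, arXiv:2407.02634 (2024).

[9] C. Semple, M. Steel, Phylogenetics, Oxford University Press, 2003.

[10] G. Dasarathy, R. Nowak, S. Roch, Data requirement for phylogenetic inference from multiple loci: a new distance method, IEEE/ACM Trans. Comput. Biol. Bioinform. 12 (2015) 422–432.

[11] E. S. Allman, C. Long, J. A. Rhodes, Species tree inference from genomic sequences using the log-det distance, SIAM J. Appl. Algebra Geom. 3 (2019) 107–127. arXiv:1806.04974.
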